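# Gradual Fine-Tuning at the Minimax Rate on Every Domain Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual fine-tuning (GFT) adapts a model to an unlabeled target domain by training it on labeled source domains one after another. The generalization bound of Ma, Louvan and Wang (2024) charges a sampling error at every stage, so κ sources of size n cost κ/√n. We show that one penalty for moving away from the previous model reduces this cost to 1/√(κn), the rate of joint training, although no source is read twice. The result holds for the convex hull of any Lipschitz class and for any convex Lipschitz loss. The penalty is built from unlabeled target inputs, and the bound for the averaged model involves only their classical Rademacher complexity. A second bound covers the last model. We also prove a matching lower bound for every weighted graph of domains, so that one run of Dijkstra's algorithm yields a minimax optimal route up to a constant. Finally, we exhibit non-convex classes on which no route that passes models of the class between sources beats the best single source by more than a constant factor.

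## 1 Introduction

When a target domain has no labels, a learner must borrow them from related domains. Nearby sources introduce little bias but may be small, while distant ones may be plentiful. Training on the sources in sequence is a convenient way to use both, because the datasets never have to be merged.

Ma et al. (2024) analyze this procedure on a graph whose vertices are domains and whose weights are Wasserstein distances $W$. Their algorithm performs empirical risk minimization (ERM) on each source of a path $D_1,\dots,D_\kappa$ leading to the target $D_T$. For sample sizes $n_t$ with sum $N$, their main theorem bounds the target risk by

$$
\hat\epsilon_1(\hat h_1)+\rho W(D_\kappa,D_T)+\Big(1+\frac1\kappa\Big)\rho\sum_{t<\kappa}W(D_t,D_{t+1})+O\Big(\sum_{t\le\kappa}\frac1{\sqrt{n_t}}+\sqrt{\log N}\,\mathcal R^{\rm seq}\Big). \tag{1}
$$

Here $\hat\epsilon_1(\hat h_1)$ is the first training error, $\rho$ is a Lipschitz constant and $\mathcal R^{\rm seq}$ is a sequential Rademacher complexity. Each new source enlarges the sum $\sum_t n_t^{-1/2}$, even if it has the same distribution as the target. The algorithm is partly responsible: a unique empirical minimizer on the last dataset retains nothing from the earlier ones.

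We make two contributions. First, we give a proximal form of GFT whose sampling error is $O(N^{-1/2})$. Our main bound (Theorem 5.4) removes the sum over stages, the logarithm and the sequential complexity from (1). It also replaces the length of the path by an average distance to the target. Second, we determine the minimax excess risk on every domain graph and give a route that attains it (Theorem 6.1). This answers, in the minimax sense, the question of path optimality left open by Ma et al.

Our procedure assumes a loss that is convex in the prediction, and it works in the convex hull of the hypothesis class. Theorem 6.2 shows that the improvement is impossible in general if the models must stay in the original class.

## 2 Related Work

**Gradual domain adaptation.** Kumar et al. (2020) and Wang et al. (2022) study self-training through unlabeled intermediate domains. The bound (1) adapts the second analysis to labeled sources. Recent work on constructing paths also uses bounds that add discrepancies along the path (Chen et al., 2026; Huang et al., 2026).

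**Learning from multiple sources.** When the datasets can be merged, bounds of the form "average distance plus pooled sampling error" are classical (Crammer et al., 2008; Ben-David et al., 2010; Redko et al., 2017). The rule of keeping the nearest sources is due to Crammer et al. Lower bounds of a similar shape appear in other transfer and drift models (Hanneke and Kpotufe, 2022; Mazzetto and Upfal, 2023). Our contribution is to reach this rate by fine-tuning.

**Proximal and online methods.** Wang et al. (2017) show that Euclidean proximal steps on i.i.d. batches attain the pooled rate for any batch size. For general geometries, Srebro et al. (2011) construct a mirror map that attains the sequential rate up to a $\log^2N$ factor. Rakhlin et al. (2011) show that online learning with a known input law is governed by classical Rademacher complexity, and Rakhlin et al. (2012) obtain algorithms by simulating future inputs.

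Our penalty combines that idea with the duality between perturbation and regularization (Abernethy et al., 2014). Related perturbations appear in Block et al. (2022) and Haghtalab et al. (2022), and Wu et al. (2024) compare real and simulated inputs in Wasserstein distance. We obtain one fixed penalty that permits a full minimization on each source, under any shift of inputs and labels. Our analysis of the last model uses the suffix comparison of Shamir and Zhang (2013) and step sizes like those of Jain et al. (2019).

**Learning with limited communication.** Our lower bounds use the hide-and-seek problem of Shamir (2014), whose theorem for batches of size $n$ assumes a bias of order at most $1/n$. Braverman et al. (2016) and Dagan and Shamir (2018) develop related bounds for interactive protocols. We need a bias of order $\sqrt{\log M/n}$ with $M$ hypotheses and unequal sources, and we give a direct proof for this regime.

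## 3 Problem Setup

Let $\mathcal X$ be a compact subset of a Euclidean unit ball. A domain is a distribution on $\mathcal X\times\{-1,+1\}$, and $W$ is the Wasserstein-1 distance for the Euclidean metric on pairs $(x,y)$.

The class $\mathcal H$ is a nonempty set of $R$-Lipschitz functions $\mathcal X\to[-1,1]$, closed in the supremum norm. Its closed convex hull $\mathcal C$ also consists of $R$-Lipschitz functions and is compact by the Arzelà–Ascoli theorem. The loss $\mathcal L(a,y)$ is $L$-Lipschitz in each argument, with $L>0$, and convex in $a$. The hinge, logistic and squared losses are examples. Put $\rho=L\sqrt{R^2+1}$ and $\epsilon_D(h)=\mathbb E_{(x,y)\sim D}\mathcal L(h(x),y)$.

For a nonempty family $\mathcal U$ of distributions on $\mathcal X$ and independent uniform signs $\sigma_i$, define

$$
\mathcal R_m(\mathcal U)=\frac1m\sup_{\mu_1\in\mathcal U}\mathbb E_{x_1\sim\mu_1,\sigma_1}\cdots\sup_{\mu_m\in\mathcal U}\mathbb E_{x_m\sim\mu_m,\sigma_m}\ \max_{h\in\mathcal H}\sum_{i=1}^m\sigma_ih(x_i).
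$$

This is the classical Rademacher complexity when $\mathcal U$ has one element, and the sequential one when $\mathcal U$ contains all distributions. It is unchanged if $\mathcal H$ is replaced by $\mathcal C$.

**Problem Statement.** Each source $D_t$ supplies an i.i.d. sample $S_t$ of size $n_t\ge1$, independently of the other sources. We write $\epsilon_t$ and $\hat\epsilon_t$ for its population and empirical risks. The learner reads the samples one at a time and seeks a small target risk $\epsilon_T$. It knows a family $\mathcal U$ containing the target input marginal $\mu_T$. The main case is $\mathcal U=\{\mu_T\}$, and Appendix C replaces $\mu_T$ by a finite unlabeled sample.

For a path $D_1,\dots,D_\kappa$ of distinct sources, chosen independently of the samples, let

$$
N=\sum_{t=1}^\kappa n_t,\qquad \Delta=\sum_{t<\kappa}W(D_t,D_{t+1})+W(D_\kappa,D_T).
$$

Ties between minimizers are broken measurably.

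## 4 Proximal Gradual Fine-Tuning

We want a penalty that keeps the model from fitting the noise of one dataset, but lets it follow a signal shared by many. We build it from the correlation of the class with random signs.

Let $V$ be the space of finitely supported signed measures on $\mathcal X$. For $g\in V$ set

$$
\langle g,h\rangle=\sum_xg(x)h(x),\qquad F(g)=\max_{h\in\mathcal C}\langle g,h\rangle,\qquad \|g\|=\max\{F(g),F(-g)\}.
$$

A *potential* is a convex function $\Psi:V\to\mathbb R$ such that $\Psi\ge F$ and $\Psi(g+v)\le\Psi(g)+F(v)$ for all $g,v$. Potentials are 1-Lipschitz for the seminorm $\|\cdot\|$. Our basic potentials $\Psi_m$ are given by

$$
(\mathsf T\Psi)(g)=\sup_{\mu\in\mathcal U}\mathbb E_{x\sim\mu,\sigma}\Psi(g+2L\sigma\delta_x),\qquad \Psi_m=\frac1m\sum_{i=0}^{m-1}\mathsf T^iF .
$$

The space $V$ is separable, since $\|\delta_x-\delta_{x'}\|\le R\|x-x'\|_2$. Fix a symmetric discrete random element $\xi$ of $V$ whose atoms are dense and which satisfies $\mathbb E\|\xi\|\le L$. For a potential $\Psi$ and $h\in\mathcal C$, define

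$$
\Phi(g)=\mathbb E\Psi(g+\xi),\qquad \Omega(h)=\sup_{g\in V}\{\langle g,h\rangle-\Phi(g)\},\qquad \Gamma(h,g)=\Omega(h)+\Phi(g)-\langle g,h\rangle\ge0 .
$$

We call $g$ a *gradient at* $h$ if $\Gamma(h,g)=0$. The penalty is then the Bregman divergence

$$
P(u\mid h)=\Gamma(u,g)=\Omega(u)-\Omega(h)-\langle g,u-h\rangle .
$$

The algorithm starts from a minimizer $\hat h_0$ of $\Omega$ and updates

$$
\hat h_t\in\operatorname*{arg\,min}_{h\in\mathcal C}\Big\{\eta_t\sum_{(x,y)\in S_t}\mathcal L(h(x),y)+P(h\mid\hat h_{t-1})\Big\}. \tag{2}
$$

Lemma A.1 shows that every $\hat h_t$ has a gradient and that, because of the smoothing by $\xi$, the penalty does not depend on which gradient is used. Earlier sources therefore enter (2) only through $\hat h_{t-1}$.

**Constant schedule.** Take $\Psi=\Psi_N$ and $\eta_t=1$. Return $\bar h=\sum_t(n_t/N)\hat h_t$, which can be kept as a running average.

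**Decaying schedule.** Let $N_t=\sum_{s\ge t}n_s$, $j_t=\lfloor\log_2(N/N_t)\rfloor$ and $\eta_t=2^{-j_t}$. With sums over $0\le j\le\log_2N$, take

$$
\Psi(g)=\inf\Big\{\sum_j2^{-j}\Psi_{2^jN}(g_j):\ \sum_j2^{-j}g_j=g\Big\}. \tag{3}
$$

Return the last model $\hat h_\kappa$.

## 5 Theoretical Analysis

All proofs for this section are in Appendix A. We start from the transfer inequality used by Wang et al. (2022) and Ma et al. (2024).

**Lemma 5.1.** *For all $h\in\mathcal C$ and all domains $D,D'$, we have $|\epsilon_D(h)-\epsilon_{D'}(h)|\le\rho W(D,D')$.*

Call a potential *$(\eta,\beta)$-stable* if

$$
\mathbb E_{x\sim\mu,\sigma}\Psi(g+2L\eta\sigma\delta_x)\le\Psi(g)+\eta\beta\qquad\text{for all }g\in V,\ \mu\in\mathcal U .
$$

Write $\beta_m=2L\mathcal R_m(\mathcal U)$.

**Lemma 5.2.** *The function $\Psi_m$ is a $(1,\beta_m)$-stable potential with $\Psi_m(0)\le m\beta_m$. The function (3) is a potential with $\Psi(0)\le N\sum_j\beta_{2^jN}$, and it is $(2^{-j},\beta_{2^jN})$-stable for every $0\le j\le\log_2N$.*

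Stability controls one stage of training. Put $\lambda_t=\eta_tn_t$, and let $\mathbb E_{t-1}$ denote expectation given $S_1,\dots,S_{t-1}$.

**Lemma 5.3.** *Let $\Psi$ be $(\eta_t,\beta)$-stable, let $Q$ be a domain whose input marginal lies in $\mathcal U$, and let $u\in\mathcal C$ depend only on $S_1,\dots,S_{t-1}$. Then*

$$
\lambda_t\big[\epsilon_Q(\hat h_t)-\epsilon_t(u)\big]\le P(u\mid\hat h_{t-1})-P(u\mid\hat h_t)+\lambda_t\big[\rho W(D_t,Q)+\beta\big]+\zeta_t(u),
$$

*where $\mathbb E_{t-1}\zeta_t(u)=0$ and $\mathbb E_{t-1}e^{\theta\zeta_t(u)}\le e^{2\theta^2L^2\eta_t^2n_t}$ for all real $\theta$.*

The cost per example is $\beta$, however small the current dataset is. Stability is required only under the marginal of $Q$, so the source may lie outside the support of the target. Summing over the stages gives our main result.

**Theorem 5.4.** *Let $\mu_T\in\mathcal U$. On every path, with probability at least $1-\delta$, the constant schedule satisfies*

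$$
\epsilon_T(\bar h)\le\min_{u\in\mathcal C}\sum_{t=1}^\kappa\frac{n_t}N\epsilon_t(u)+\rho\sum_{t=1}^\kappa\frac{n_t}NW(D_t,D_T)+s_N, \tag{4}
$$

*where*

$$
s_N=4L\mathcal R_N(\mathcal U)+\frac LN+L\sqrt{\frac{8\log(1/\delta)}N}.
$$

*The bound holds in expectation without the term containing $\delta$. This expectation bound also holds for the single model $\hat h_\tau$, where the path is stopped at an independent index with $\mathbb P(\tau=t)=n_t/N$.*

**Corollary 5.5.** *On the same event,*

$$
\epsilon_T(\bar h)\le\min_{\mathcal C}\epsilon_1+\rho\Delta+s_N\qquad\text{and}\qquad \epsilon_T(\bar h)\le\min_{\mathcal C}\epsilon_T+2\rho\sum_t\frac{n_t}NW(D_t,D_T)+s_N .
$$

To compare with (1), take $\mathcal U=\{\mu_T\}$. Assume, as Ma et al. do, that the classical complexities are at most $B/\sqrt m$.

The **sampling term** becomes $O\big(L(B+1+\sqrt{\log(1/\delta)})/\sqrt N\big)$. For equal sample sizes it falls from order $\kappa/\sqrt n$ to order $1/\sqrt{\kappa n}$. Our benchmark is a population risk. Replacing it by the training error in (1) costs a single $O(n_1^{-1/2})$ term, by uniform convergence on $S_1$.

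The **distance term** in the first inequality loses the factor $1+1/\kappa$. The second inequality can be much stronger. If all domains are at distance $r$ from each other, it pays $2\rho r$, while $\rho\Delta=\kappa\rho r$.

The **sequential complexity** disappears. This matters even for Lipschitz classes. For thresholds on $2^N$ ordered orthonormal points, the sequential complexity at horizon $N$ equals 1, while the classical one is $O(N^{-1/2})$.

We next bound the last model of a fixed path. Define

$$
\Lambda_t=\sum_{s\ge t}\lambda_s,\qquad w_t=\frac{\lambda_t}{\Lambda_t},\qquad \bar D_t=\sum_{s\ge t}\frac{\lambda_s}{\Lambda_t}D_s,\qquad \bar D_{\kappa+1}=D_T .
$$

**Theorem 5.6.** *Let $Q_1,\dots,Q_\kappa$ be any domains with input marginals in $\mathcal U$. The decaying schedule satisfies*

$$
\mathbb E\epsilon_T(\hat h_\kappa)\le\min_{\mathcal C}\epsilon_{\bar D_1}+\rho\sum_{t=1}^\kappa w_t\big[W(D_t,Q_t)+W(Q_t,\bar D_{t+1})\big]+20L\sum_{0\le j\le\log_2N}\mathcal R_{2^jN}(\mathcal U)+\frac{2L}N. \tag{5}
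$$

*If $\mathcal U$ contains the source marginals and $\mathcal R_m(\mathcal U)\le B_{\mathcal U}/\sqrt m$ for all $m$, then*

$$
\mathbb E\epsilon_T(\hat h_\kappa)\le\min_{\mathcal C}\epsilon_1+\rho\Delta+\frac{69LB_{\mathcal U}}{\sqrt N}+\frac{2L}N. \tag{6}
$$

*Each bound holds for $\epsilon_T(\hat h_\kappa)$ with probability at least $1-\delta$ after adding $L\big(8\log(1/\delta)\sum_tw_t^2/n_t\big)^{1/2}$.*

When $\mathcal U$ contains all distributions, (6) needs neither averaging nor unlabeled data, and it uses a sequential complexity as (1) does. For equal sample sizes, $w_t\le4/(\kappa-t+1)$. The confidence term is then $O(L\sqrt{\log(1/\delta)/n})$, uniformly in $\kappa$.

When $\mathcal U=\{\mu_T\}$, we may take $Q_t=D_T$ in (5). If every source is within distance $r$ of the target, the expected excess risk of the last model is at most

$$
16\rho r\Big(1+\log_2\frac N{n_\kappa}\Big)+\frac{69LB}{\sqrt N}+\frac{2L}N .
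$$

## 6 Graph Routing

Let $G$ be a connected graph on $K$ sources and the target, with known nonnegative edge weights. A family of domains is *consistent* with $G$ if the Wasserstein distance across each edge is at most its weight. Let $d_k$ be the shortest-path distance from source $k$ to the target, so that $W(D_k,D_T)\le d_k$. Put $N(r)=\sum_{k:d_k\le r}n_k$.

In this section we assume $\mathcal R_m(\{\mu\})\le B/\sqrt m$ for all $\mu$ and $m$, with $B\ge1$. The excess risk of a predictor is $\mathcal E=\mathbb E\epsilon_T(\hat h)-\min_{\mathcal H}\epsilon_T$. Define

$$
\mathrm{Pool}(G)=\min\Big\{L,\ \min_k\Big(\rho d_k+\frac{LB}{\sqrt{N(d_k)}}\Big)\Big\},\qquad \mathrm{Single}(G)=\min\Big\{L,\ \min_k\Big(\rho d_k+\frac{LB}{\sqrt{n_k}}\Big)\Big\}.
$$

**Ball routing.** Compute all $d_k$ with Dijkstra's algorithm, and choose $k$ minimizing $\rho d_k+LB/\sqrt{N(d_k)}$. Run the constant schedule with $\mathcal U=\{\mu_T\}$ on all sources within distance $d_k$ of the target. Any order is allowed, and consecutive sources need not be adjacent in $G$.

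**Theorem 6.1.** *Ball routing has $\mathcal E\le5\,\mathrm{Pool}(G)$ for every consistent family.*

*Conversely, let $R\ge\sqrt2$, $L>0$ and $B=\sqrt{2\log M}$ for an integer $M\ge16$. There are an input space, a loss and a class $\mathcal H_M$ of size $M$ that satisfy our assumptions and have the following property. For every $G$, all sample sizes and every learner, some consistent family gives*

$$
\mathcal E\ge\mathrm{Pool}(G)/8 .
$$

*The learner may merge all samples, know all input marginals and output any function into $[-1,1]$. The same bound holds for the convex hull of $\mathcal H_M$.*

**Routing inside a non-convex class.** A *$b$-bit procedure* visits sources in an adaptive order, possibly repeatedly. At each visit it reads that source's sample and a public record, and it appends a message to the record. The next source, the decision to stop and the final predictor are functions of the record. The procedure may know the input marginals and use independent randomness. For each value of the randomness, at most $2^b$ complete records are possible.

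**Theorem 6.2.** *ERM over $\mathcal H$ on a source minimizing $\rho d_k+LB/\sqrt{n_k}$ has $\mathcal E\le2\,\mathrm{Single}(G)$.*

*Conversely, consider the class $\mathcal H_M$ and suppose $1\le Kb\le\sqrt M/100$. For every $G$, all sample sizes and every $b$-bit procedure, some consistent family gives*

$$
\mathcal E\ge\mathrm{Single}(G)/4 .
$$

Fine-tuning along a path with models in $\mathcal H_M$ is a $b$-bit procedure with $b=K\log_2M$. This is true for every penalty and every way of combining the saved models at the end. The condition of the theorem holds for $M=K^5$ and large $K$, in which case $B=\sqrt{10\log K}$.

With zero edge weights and $n_k=n\ge B^2$, we have $\mathrm{Single}(G)=\sqrt K\,\mathrm{Pool}(G)$. Training in the convex hull can therefore improve on every route inside the class by a factor of order $\sqrt K$.

## 7 Conclusion

With a suitable penalty, gradual fine-tuning matches joint training and is minimax optimal up to a constant on every domain graph. Three limitations remain. (i) The result is statistical, and we make no claim that (2) can be solved efficiently for an arbitrary class. (ii) The routing guarantee treats the edge weights as valid upper bounds, and does not cover their estimation from pseudo-labels. (iii) Optimality is proved for the averaged and the randomly stopped model. For the last model of a fixed path, our excess risk bound has an extra logarithm in the distance term and a larger confidence term.

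## A Proofs for Theoretical Analysis

We first check that the algorithm is well defined. If $\Psi$ is a potential, so is $\Phi$, because symmetry of $\xi$ and convexity give $\Phi\ge\Psi\ge F$. Also $\Phi(0)\le\Psi(0)+L$, and $\Phi$ inherits every stability property of $\Psi$. The function $\Omega$ is convex and lower semicontinuous on $\mathcal C$, with $-\Phi(0)\le\Omega\le0$.

**Lemma A.1.** *For every potential $\Psi$:*

*(a) Every $g\in V$ is a gradient at some $h\in\mathcal C$.*

*(b) If $g,g'$ are gradients at the same $h$, then $\Gamma(\cdot,g)=\Gamma(\cdot,g')$ on $\mathcal C$.*

*(c) Let $g$ be a gradient at $\hat h_{t-1}$ and write $S_t=\{(x_i,y_i)\}$. The minimum in (2) is attained. Every minimizer $\hat h_t$ has a gradient $g^+=g-\eta_t\sum_is_i\delta_{x_i}$ with $|s_i|\le L$, and for all $u\in\mathcal C$,*

$$
\lambda_t[\hat\epsilon_t(\hat h_t)-\hat\epsilon_t(u)]\le P(u\mid\hat h_{t-1})-P(u\mid\hat h_t)-P(\hat h_t\mid\hat h_{t-1}). \tag{7}
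$$

*Proof.* (a) By the Hahn–Banach theorem, the finite convex function $\Phi$ has an algebraic subgradient at $g$. A linear functional on $V$ is a function $h:\mathcal X\to\mathbb R$, and this one satisfies

$$
\langle v,h\rangle\le\Phi(g+v)-\Phi(g)\le F(v)\qquad\text{for all }v\in V .
$$

The set $\mathcal C$ is convex and compact in the topology of pointwise convergence, whose dual is $V$. Separation therefore gives $h\in\mathcal C$. The first inequality says that $\Gamma(h,g)=0$.

(b) Both $g$ and $g'$ maximize the concave function $\langle\cdot,h\rangle-\Phi$, so $\Phi$ is affine between them. Let $v=(g-g')/2$. The function $q\mapsto\Psi(q+v)+\Psi(q-v)-2\Psi(q)$ is continuous and nonnegative, and has mean zero at $q=(g+g')/2+\xi$. Since the atoms of $\xi$ are dense, it vanishes everywhere.

Thus $j\mapsto\Psi(jv)$ is affine on the integers. For every $j\ge1$,

$$
j\,[F(v)+F(-v)]\le\Psi(jv)+\Psi(-jv)=2\Psi(0).
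$$

Hence $F(v)+F(-v)=0$, which means that $\langle v,\cdot\rangle$ is constant on $\mathcal C$. So $\Gamma(\cdot,g)-\Gamma(\cdot,g')$ is constant, and it vanishes at $h$.

(c) The minimum exists by compactness and lower semicontinuity. For $|a|\le1$, convexity and the Lipschitz condition give

$$
\mathcal L(a,y)=\max_{|s|\le L}\{sa-\mathcal L^*(s,y)\},\qquad\text{where }\mathcal L^*(s,y)=\max_{|a'|\le1}\{sa'-\mathcal L(a',y)\}.
$$

On $\mathcal C\times[-L,L]^{n_t}$ consider the function

$$
\Gamma(h,g)+\eta_t\sum_i[s_ih(x_i)-\mathcal L^*(s_i,y_i)].
$$

It is convex and lower semicontinuous in $h$, and concave and continuous in $s$. Both sets are compact and convex. By Sion's minimax theorem, $(\hat h_t,s)$ is a saddle point for some $s$.

Minimality in $h$ says that $\hat h_t$ minimizes $\Gamma(\cdot,g^+)$, and this minimum is zero by (a). Maximality in $s$ says that $s_i$ is a subgradient of $\mathcal L(\cdot,y_i)$ at $\hat h_t(x_i)$. The left side of (7) is therefore at most

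$$
\langle g-g^+,\hat h_t-u\rangle=\Gamma(u,g)-\Gamma(u,g^+)-\Gamma(\hat h_t,g)+\Gamma(\hat h_t,g^+).
$$

The last term is zero, which proves (7). ∎

By (a), $0$ is a gradient at $\hat h_0$. Hence, for all $u\in\mathcal C$,

$$
P(u\mid\hat h_0)=\Omega(u)+\Phi(0)\le\Phi(0)\le\Psi(0)+L. \tag{8}
$$

**Proof of Lemma 5.1.** Write $\ell(h,z)=\mathcal L(h(x),y)$ for $z=(x,y)$. Then

$$
|\ell(h,z)-\ell(h,z')|\le L(R\|x-x'\|_2+|y-y'|)\le\rho\|z-z'\|_2 .
$$

Integrate against an optimal coupling. ∎

**Proof of Lemma 5.2.** The function $F$ is a potential. Convexity gives $\mathsf T\Psi\ge\Psi$ for every potential. Expectations and suprema preserve convexity and the inequality $\Psi(g+v)\le\Psi(g)+F(v)$. Thus all $\mathsf T^iF$, and their average $\Psi_m$, are potentials.

By definition $\mathsf T^mF(0)=m\beta_m$. It follows that $\Psi_m(0)\le m\beta_m$ and $\mathsf T^mF\le F+m\beta_m$. The supremum of an average is at most the average of the suprema, so

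$$
\mathsf T\Psi_m\le\frac1m\sum_{i=1}^m\mathsf T^iF=\Psi_m+\frac{\mathsf T^mF-F}m\le\Psi_m+\beta_m .
$$

The function (3) is convex, and it dominates $F$ because $F$ is sublinear. Adding $v$ to $g_0$ proves $\Psi(g+v)\le\Psi(g)+F(v)$. Taking all $g_j=0$ bounds $\Psi(0)$.

For stability at scale $2^{-j}$, take any decomposition of $g$ and add $2L\sigma\delta_x$ to $g_j$. This gives a decomposition of $g+2L2^{-j}\sigma\delta_x$ whose expected cost is larger by at most $2^{-j}\beta_{2^jN}$. Now take the infimum over decompositions of $g$. ∎

**Proof of Lemma 5.3.** We use the contraction inequality with an offset (Meir and Zhang, 2003). For $L$-Lipschitz functions $\phi_i$ and any bounded function $c$,

$$
\mathbb E_\sigma\sup_h\Big\{c(h)+\sum_i\sigma_i\phi_i(h(x_i))\Big\}\le\mathbb E_\sigma\sup_h\Big\{c(h)+L\sum_i\sigma_ih(x_i)\Big\}.
$$

Condition on the past. Let $g$ be a gradient at $\hat h_{t-1}$, write $p(h)=\Gamma(h,g)$, and set

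$$
X=\sup_{h\in\mathcal C}\big\{\lambda_t[\epsilon_Q(h)-\hat\epsilon_t(h)+\hat\epsilon_t(u)]-p(h)\big\},\qquad \zeta_t(u)=X-\mathbb EX .
$$

Taking $h=\hat h_t$ and using (7) gives

$$
\lambda_t\epsilon_Q(\hat h_t)\le P(u\mid\hat h_{t-1})-P(u\mid\hat h_t)+X .
$$

An example $z_i$ enters $X$ through $\eta_t[\ell(u,z_i)-\ell(h,z_i)]$, which lies in $[-2L\eta_t,2L\eta_t]$. Changing one example thus changes $X$ by at most $4L\eta_t$. The exponential form of McDiarmid's inequality gives the stated bound on $\zeta_t(u)$.

It remains to bound $\mathbb EX$. Couple each $z_i$ optimally with $z_i'=(x_i',y_i')\sim Q$, independently over $i$. Replacing $\ell(h,z_i)$ by $\ell(h,z_i')$ costs at most $\rho\|z_i-z_i'\|_2$, uniformly in $h$. Hence

$$
\mathbb EX\le\lambda_t[\epsilon_t(u)+\rho W(D_t,Q)]+I,\qquad I=\mathbb E\sup_h\Big\{\eta_t\sum_i[\epsilon_Q(h)-\ell(h,z_i')]-p(h)\Big\}.
$$

Symmetrize with an independent sample $z_i''\sim Q$. Then split the supremum into two parts, each carrying $p/2$, and apply contraction:

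$$
\begin{aligned}
I&\le\mathbb E\sup_h\Big\{\eta_t\sum_i\sigma_i[\ell(h,z_i'')-\ell(h,z_i')]-p(h)\Big\}\\
&\le\mathbb E\sup_h\Big\{2\eta_t\sum_i\sigma_i\ell(h,z_i')-p(h)\Big\}\le\mathbb E\sup_h\{\langle Z_t,h\rangle-p(h)\},
\end{aligned}
$$

where $Z_t=2L\eta_t\sum_{i\le n_t}\sigma_i\delta_{x_i'}$. Finally,

$$
\langle Z_t,h\rangle-p(h)=\Phi(g+Z_t)-\Phi(g)-\Gamma(h,g+Z_t).
$$

Since $\Gamma\ge0$, applying stability to the $n_t$ independent summands of $Z_t$ gives

$$
I\le\mathbb E\Phi(g+Z_t)-\Phi(g)\le\lambda_t\beta. \tag{9}
$$

This proves the lemma. ∎

**Proof of Theorem 5.4.** Let $u$ attain the minimum in (4). Sum Lemma 5.3 over $t$ with $Q=D_T$ and $\beta=\beta_N$. The penalties telescope. By (8) and Lemma 5.2,

$$
\sum_tn_t\epsilon_T(\hat h_t)\le\sum_tn_t[\epsilon_t(u)+\rho W(D_t,D_T)]+2N\beta_N+L+\sum_t\zeta_t(u).
$$

The last sum has mean zero and moment generating function at most $e^{2\theta^2L^2N}$. It exceeds $L\sqrt{8N\log(1/\delta)}$ with probability at most $\delta$. Divide by $N$. The left side becomes $\mathbb E_\tau\epsilon_T(\hat h_\tau)$, which is at least $\epsilon_T(\bar h)$ by convexity. ∎

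**Proof of Corollary 5.5.** For the first inequality, use $\epsilon_t\le\epsilon_1+\rho W(D_1,D_t)$ and $W(D_1,D_t)+W(D_t,D_T)\le\Delta$. For the second, use $\epsilon_t\le\epsilon_T+\rho W(D_t,D_T)$. ∎

**Proof of Theorem 5.6.** Let $u$ minimize $\epsilon_{\bar D_1}$, and put $b_j=\beta_{2^jN}$. Define

$$
a_t=\epsilon_{Q_t}(\hat h_t),\qquad c_t=\rho W(D_t,Q_t)+b_{j_t},\qquad A_t=\frac1{\Lambda_t}\sum_{s\ge t}\lambda_s(a_s-c_s).
$$

Summing Lemma 5.3 over all stages gives

$$
A_1\le\epsilon_{\bar D_1}(u)+\frac1{\Lambda_1}\Big(\Phi(0)+\sum_s\zeta_s(u)\Big).
$$

For $t<\kappa$, sum it over $s>t$ with comparator $\hat h_t$. Since $P(\hat h_t\mid\hat h_t)=0$, Lemma 5.1 gives

$$
A_{t+1}\le a_t+\rho W(Q_t,\bar D_{t+1})+\frac1{\Lambda_{t+1}}\sum_{s>t}\zeta_s(\hat h_t).
$$

We also have $A_{t+1}-A_t=w_t(A_{t+1}-a_t+c_t)$, $A_\kappa=a_\kappa-c_\kappa$ and $w_\kappa=1$. Sum these increments and use $\epsilon_T(\hat h_\kappa)\le a_\kappa+\rho W(Q_\kappa,D_T)$ to obtain

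$$
\epsilon_T(\hat h_\kappa)\le\epsilon_{\bar D_1}(u)+\frac{\Phi(0)}{\Lambda_1}+\sum_{t=1}^\kappa w_t\big[c_t+\rho W(Q_t,\bar D_{t+1})\big]+\sum_{s=1}^\kappa\Big[\frac{\zeta_s(u)}{\Lambda_1}+\sum_{t<s}\frac{w_t}{\Lambda_{t+1}}\zeta_s(\hat h_t)\Big].
$$

*Noise.* Since $w_t/\Lambda_{t+1}=1/\Lambda_{t+1}-1/\Lambda_t$,

$$
\frac1{\Lambda_1}+\sum_{t<s}\frac{w_t}{\Lambda_{t+1}}=\frac1{\Lambda_s}. \tag{10}
$$

The noise term of stage $s$ is therefore $1/\Lambda_s$ times a convex combination of variables $\zeta_s(\cdot)$. It has conditional mean zero. By Jensen's inequality, its conditional moment generating function is at most $e^{2\theta^2L^2w_s^2/n_s}$. This gives the confidence term.

*Sampling.* We have $N_t/N\le\eta_t<2N_t/N$. With $N_{\kappa+1}=0$, we also have $N_s^2-N_{s+1}^2\le2n_sN_s$. Hence $\Lambda_t\ge N_t^2/(2N)$, and in particular $\Lambda_1\ge N/2$.

The stages with $j_t=j$ satisfy $2^{-j-1}N<N_t\le2^{-j}N$. Each has $\Lambda_t\ge4^{-j}N/8$, and their $\lambda_t$ sum to at most $4^{-j}N$. Their weights $w_t$ thus sum to at most 8. By (8) and Lemma 5.2,

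$$
\frac{\Phi(0)}{\Lambda_1}+\sum_tw_tb_{j_t}\le10\sum_jb_j+\frac{2L}N .
$$

This proves (5).

*Distance.* For (6), take $Q_t=D_t$ and note that $20/(1-2^{-1/2})<69$. Write $\Delta_e=W(D_e,D_{e+1})$. Convexity of $W$ and the triangle inequality give

$$
W(D_1,\bar D_1)\le\sum_{e<\kappa}\frac{\Lambda_{e+1}}{\Lambda_1}\Delta_e,\qquad W(D_t,\bar D_{t+1})\le\sum_{t\le e<\kappa}\frac{\Lambda_{e+1}}{\Lambda_{t+1}}\Delta_e\quad(t<\kappa).
$$

Multiply the second inequality by $w_t$, sum over $t<\kappa$ and add the first. By (10), every $\Delta_e$ receives total coefficient 1. Therefore

$$
W(D_1,\bar D_1)+\sum_{t\le\kappa}w_tW(D_t,\bar D_{t+1})\le\Delta .
$$

Together with $\min\epsilon_{\bar D_1}\le\min\epsilon_1+\rho W(D_1,\bar D_1)$, this proves (6). ∎

## B Proofs for Graph Routing

**Upper bounds.** Every predictor has excess risk at most $2L$. For ball routing, the expectation form of Theorem 5.4 and Lemma 5.1 give $\mathcal E\le2\rho d_k+5LB/\sqrt{N(d_k)}$.

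For ERM on $S_k$, symmetrization and contraction bound the expected excess risk on $D_k$ by $2LB/\sqrt{n_k}$. Lemma 5.1 adds at most $2\rho d_k$ on the target. This proves both upper bounds.

**The hard family.** Index an orthonormal basis of $\mathbb R^{2^M}$ by $\omega\in\{-1,1\}^M$, and let $\mathcal X$ consist of the points $x_\omega=(\sqrt2/R)e_\omega$. They lie in the unit ball, at mutual distance $2/R$. Set

$$
h_j(x_\omega)=\omega_j,\qquad \mathcal H_M=\{h_1,\dots,h_M\},\qquad \mathcal L(a,y)=L(1-ay).
$$

The Lipschitz and convexity assumptions hold. Massart's finite class lemma bounds the Rademacher complexity by $B/\sqrt m$. Since $R\ge\sqrt2$, we also have $LR\ge0.8\rho$.

For $\gamma\in[0,1]$ define

$$
D^{j,\gamma}(x_\omega,y)=2^{-M-1}(1+\gamma y\omega_j).
$$

Both marginals are uniform, so they reveal nothing about $j$. Given $y$, the laws of $x$ under $D^{j,\gamma}$ and $D^{j,\gamma'}$ are at total variation distance $|\gamma-\gamma'|/2$. Thus $W(D^{j,\gamma},D^{j,\gamma'})\le|\gamma-\gamma'|/R$.

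Instance $j$ has target $D^{j,\gamma}$ and sources $D^{j,\gamma_k}$, where $\gamma_k=(\gamma-Rd_k)_+$. It is consistent with $G$, because the distance to the target changes by at most the edge weight across each edge.

For $h:\mathcal X\to[-1,1]$, let $f_j(h)=\mathbb E_\omega[h(x_\omega)\omega_j]$ with $\omega$ uniform. Bessel's inequality gives $\sum_jf_j(h)^2\le1$. On instance $j$, the function $h_j$ is optimal among all predictors, and the excess risk of $h$ is

$$
L\gamma\,(1-f_j(h)). \tag{11}
$$

Let $\mathbb P_j$ be the law of the samples on instance $j$, and let $\mathbb P_0$ be their law when all examples are uniform. The likelihood ratio of $S_k$ is

$$
Y_{jk}=\prod_{(x_\omega,y)\in S_k}(1+\gamma_ky\omega_j).
$$

Under $\mathbb P_0$, the signs $y\omega_1,\dots,y\omega_M$ are independent. So the $Y_{jk}$ are independent over all pairs $(j,k)$. They are nonnegative, with $\mathbb E_0Y_{jk}=1$ and $\mathbb E_0Y_{jk}^2\le e^{n_k\gamma_k^2}$.

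We will bound the average of (11) over $j$ from below, so we may fix the learner's randomness.

**Lower bound in Theorem 6.1.** Choose

$$
\gamma=\frac13\min\Big\{1,\ \min_k\Big(Rd_k+\frac B{\sqrt{N(d_k)}}\Big)\Big\}.
$$

If some source has $Rd_k<\gamma$, let $k$ be a farthest such source. Then $B/\sqrt{N(d_k)}\ge2\gamma$, so

$$
\sum_ln_l\gamma_l^2\le N(d_k)\gamma^2\le\frac{B^2}4=\frac12\log M .
$$

If there is no such source, the sum on the left is zero. In both cases $Y_j=\prod_kY_{jk}$ satisfies $\mathbb E_0Y_j^2\le\sqrt M$. By the Cauchy–Schwarz and Jensen inequalities,

$$
\frac1M\sum_j\mathbb E_jf_j(\hat h)=\frac1M\mathbb E_0\sum_jY_jf_j(\hat h)\le\frac1M\Big(\sum_j\mathbb E_0Y_j^2\Big)^{1/2}\le M^{-1/4}\le\frac12 .
$$

By (11), some instance has $\mathcal E\ge L\gamma/2\ge(0.8/6)\,\mathrm{Pool}(G)\ge\mathrm{Pool}(G)/8$. Passing to the convex hull changes neither the complexity nor the optimal risk. ∎

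**Lower bound in Theorem 6.2.** Choose

$$
\gamma=\frac12\min\Big\{1,\ \min_k\Big(Rd_k+\frac B{\sqrt{n_k}}\Big)\Big\}.
$$

Then $\gamma_k\le B/(2\sqrt{n_k})$, so $\mathbb E_0Y_{jk}^2\le\sqrt M$ for all $j,k$.

Let $\pi$ be the complete record. Each message depends on one sample and on the preceding messages. The set of tuples $(S_1,\dots,S_K)$ that produce a given $\pi$ is therefore a product set, and under $\mathbb P_0$ the samples remain independent given $\pi$. Consequently

$$
\frac{\mathbb P_j(\pi)}{\mathbb P_0(\pi)}=\prod_kr_{jk}(\pi),\qquad r_{jk}(\pi)=\mathbb E_0[Y_{jk}\mid\pi].
$$

Let $\mathrm{TV}_j$ be the total variation distance between the laws of $\pi$ under $\mathbb P_j$ and $\mathbb P_0$. Let $A(\pi)=\{(j,k):r_{jk}(\pi)<1\}$. For nonnegative numbers, $(1-\prod_kr_k)_+\le\sum_k(1-r_k)_+$. Hence

$$
\sum_j\mathrm{TV}_j\le\mathbb E_0\sum_{j,k}(1-r_{jk})_+=\mathbb E_0\sum_{(j,k)\in A(\pi)}(1-Y_{jk})\le\mathbb E_0\max_{\pi'}\sum_{(j,k)\in A(\pi')}(1-Y_{jk}).
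$$

For $\theta>0$, the inequality $e^{-a}\le1-a+a^2/2$ on $a\ge0$ gives

$$
\mathbb E_0e^{\theta(1-Y_{jk})}\le e^\theta\Big(1-\theta+\frac{\theta^2\sqrt M}2\Big)\le e^{\theta^2\sqrt M/2}.
$$

The maximum ranges over at most $2^b$ fixed sets, each indexing at most $KM$ independent variables. Its expectation is therefore at most $b\log2/\theta+\theta KM^{3/2}/2$. Optimizing over $\theta$,

$$
\frac1M\sum_j\mathrm{TV}_j\le\sqrt{\frac{2Kb\log2}{\sqrt M}}<0.12 .
$$

The predictor is a function of $\pi$, and $|f_j|\le1$. Moreover $\frac1M\sum_jf_j\le M^{-1/2}\le0.01$. Thus

$$
\frac1M\sum_j\mathbb E_jf_j(\hat h)\le0.01+2\cdot0.12=\frac14 .
$$

By (11), some instance has $\mathcal E\ge\frac34L\gamma\ge0.3\,\mathrm{Single}(G)$. ∎

## C Finitely Many Unlabeled Target Inputs

For $\mathcal U=\{\mu_T\}$ we have $\Psi_N(g)=\mathbb EF(g+U)$, where $U=2L\sum_{i\le m}\sigma_i\delta_{x_i}$, the $x_i$ are drawn from $\mu_T$, and $m$ is uniform on $\{0,\dots,N-1\}$. Draw independent copies $U_1,\dots,U_J$, which uses at most $JN$ unlabeled inputs. Define the potential

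$$
\hat\Psi(g)=\frac1{2J}\sum_{j=1}^J[F(g+U_j)+F(g-U_j)].
$$

**Lemma C.1.** *Let $N\ge2$ and $J\ge2N[(2N+2)\log N+\log(1/\delta)]$. With probability at least $1-2\delta$, the constant schedule run with $\hat\Psi$ satisfies (4) with $s_N+4L/\sqrt N$ in place of $s_N$.*

*Proof.* The smoothed potential is an average $\hat\Phi=\frac1J\sum_j\phi_j$ of i.i.d. potentials whose mean is the function $\Phi$ of Theorem 5.4.

Condition on the source samples, whose inputs we call $x_1,\dots,x_N$. By Lemma A.1(c), every model $\hat h_t$ has a gradient in

$$
\mathcal G=\Big\{\sum_is_i\delta_{x_i}:|s_i|\le L\Big\}.
$$

This set does not depend on the $U_j$. A grid in the coefficients gives an $(L/\sqrt N)$-net of it with at most $N^{2N}$ points.

With $Z_t$ as in (9), consider $[\mathbb E_{Z_t}\phi_j(g+Z_t)-\phi_j(g)]/n_t$. This quantity lies in $[0,2L]$, has mean at most $\beta_N$, and is 2-Lipschitz in $g$. Also $\phi_j(0)/N\in[0,2L]$. By Hoeffding's inequality, the average over $j$ of any one of these quantities exceeds its mean by more than $L/\sqrt N$ with probability at most $e^{-J/(2N)}$.

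Take a union bound over at most $\kappa N^{2N}+1\le N^{2N+2}$ events. With probability at least $1-\delta$,

$$
\hat\Phi(0)\le\Phi(0)+L\sqrt N,\qquad \mathbb E_{Z_t}\hat\Phi(g+Z_t)-\hat\Phi(g)\le n_t\Big(\beta_N+\frac{3L}{\sqrt N}\Big)\quad\text{for all }t\text{ and }g\in\mathcal G .
$$

These inequalities replace the final bounds in (8) and (9), which are the only places where the proof of Theorem 5.4 uses the particular potential. The tail bound for $\sum_t\zeta_t(u)$ holds conditionally on $U_1,\dots,U_J$. A union bound over the two failure events completes the proof. ∎
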